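# ON THE NUMBER OF ITERATIONS OF HAZAN'S ALGORITHM OVER A SYMMETRIC CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every symmetric cone of finite dimension at least three, we find the worst-case order, as $\epsilon\to0$, of the number of iterations that Hazan's algorithm needs on a fixed feasible system. The order is always smaller than the known bound $\epsilon^{-2}$, and it is determined by the rank of the cone and the number of its irreducible components. The constants depend on the system, and we show that this is unavoidable.

**Key words.** Symmetric programming, Euclidean Jordan algebras, Frank–Wolfe algorithm, lower bounds, facial reduction

**AMS subject classifications.** 90C25, 90C60, 17C99

**1. Introduction.** In [3] L. Faybusovich extended Hazan's algorithm [2] from semidefinite to symmetric programming. Given a feasible system of $m$ normalized linear inequalities on the trace-one section of a symmetric cone, the algorithm finds an $\epsilon$-solution within $32\epsilon^{-2}\ln m$ iterations. This estimate is the same for all cones. We determine how far it can be improved when the algorithm is left unchanged, the system is fixed and $\epsilon\to0$.

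Suppose that the underlying Jordan algebra has finite dimension at least three, rank $r$ and $\ell$ simple components. Put

$$\kappa=r-\max(\ell,2),\qquad T_\kappa(\epsilon)=\begin{cases}\epsilon^{-3/2},&\kappa=0,\\ \epsilon^{-3/2}\sqrt{\ln(1/\epsilon)},&\kappa=1,\\ \epsilon^{-2+2^{-\kappa}},&\kappa\ge2.\end{cases}\tag{1.1}$$

We prove that every feasible system is solved in $O(T_\kappa(\epsilon))$ iterations, with a constant depending on the system (Theorem 1). On each algebra we then construct one system that requires this many iterations for all small $\epsilon$ (Theorem 2). The lower bound holds for every run of the algorithm if the algebra is not simple, and for some run with exact eigenvalue computations if it is simple. In particular, the sharp exponent of $1/\epsilon$ is

- $3/2$ for linear programming in at least three variables;
- $2-2^{-\ell}$ for a product of $\ell\ge2$ second-order cones, each of dimension at least three;
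- $2-2^{2-n}$ for real, complex or quaternionic Hermitian matrices of order $n\ge4$.

If the data may depend on $\epsilon$, the order $\epsilon^{-2}\ln m$ is attained already in $\mathbf R^4$ (Proposition 5).

To our knowledge, $O(\epsilon^{-2})$ was the best available estimate for a general fixed feasible system. It is also the rate of the related smoothing method [6]. The lower bounds of [4], [5] use instances whose dimension grows with the number of iterations. Faster rates for the Frank–Wolfe algorithm with predetermined steps are proved in [7], [8], [9] under assumptions such as curvature of the domain or strict complementarity. A modified method that needs no strict complementarity is given in [10]. These faster rates concern one fixed smooth objective, whereas Hazan's objective changes with $\epsilon$ and becomes nonsmooth in the limit.

The numbers $2^{-j}$ come from Sturm's error bound [11], extended to symmetric cones in [12]. The chain of inequalities in our main example is modelled on Sturm's example. We also use the interpretation of Frank–Wolfe steps as mirror descent steps for the multipliers [14]. Other borrowed ideas are credited where they appear.

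**2. Jordan-algebraic concepts.** Our reference for Jordan algebras is [1]. We use the following notation.

- $V$ is a Euclidean Jordan algebra with $3\le\dim V<\infty$, identity $e$, rank $r$ and $\ell$ simple components.
- $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|\cdot\|$ is the corresponding norm.
- $\bar\Omega$ is the cone of squares, and $\Delta=\{x\in\bar\Omega:\operatorname{tr}x=1\}$.
- $P(x)y=2x\circ(x\circ y)-x^2\circ y$. The map $P(x)$ sends $\bar\Omega$ into itself.
- $V(1,c)$, $V(\frac12,c)$, $V(0,c)$ are the Peirce spaces of an idempotent $c$. The map $P(c)$ is the orthogonal projection onto the subalgebra $V(1,c)$.
- The support of $x\in\bar\Omega$ is the sum of its spectral idempotents with nonzero eigenvalues.

The cone $\bar\Omega$ is self-dual, and $\|x\|\le\operatorname{tr}x$ on it. The set $\Delta$ is the convex hull of the primitive idempotents, each of which lies in one simple component.

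PROPOSITION 1. *For an idempotent $c$ and $x\in\Delta$,*

$$r^{-1/2}\langle e-c,x\rangle\le\|x-P(c)x\|\le\sqrt{2\langle e-c,x\rangle}.$$

*Proof.* The first inequality follows from $\langle e-c,x\rangle=\langle e-c,x-P(c)x\rangle$. In the second, the left side is convex and the right side is concave, so we may assume that $x$ is a primitive idempotent. Then

$$\|P(c)x\|^2=2\|c\circ x\|^2-\langle c,x\rangle=\langle P(x)c,c\rangle=\langle c,x\rangle^2 .$$

Hence $\|x-P(c)x\|^2=1-\langle c,x\rangle^2\le2\langle e-c,x\rangle$. □

**3. Feasibility problem.** Let $m\ge2$ and $\|a_i\|=1$. We assume that the system

$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad x\in\Delta,\tag{3.1}$$

has a nonempty solution set $X$. Put $\bar a_i=a_i-b_ie$ and $g_i(x)=\langle\bar a_i,x\rangle$, so that $g:V\to\mathbf R^m$ is linear. A point $x\in\Delta$ is an *$\epsilon$-solution* if $\max_ig_i(x)\le\epsilon$. Define

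$$K=\frac{2\ln m}{\epsilon},\qquad f(x)=\frac1K\ln\sum_i\exp(Kg_i(x)),\qquad p(x)_i=\exp\big(K(g_i(x)-f(x))\big).$$

Then $\max_i g_i\le f\le\max_i g_i+\epsilon/2$, and $p(x)$ belongs to the probability simplex $\Sigma\subset\mathbf R^m$.

A *run* of Hazan's algorithm starts at a primitive idempotent $x_1$. At step $k$ it puts $p_k=p(x_k)$, chooses a primitive idempotent $s_k$ with

$$\langle p_k,g(s_k)\rangle\le\min_{z\in\Delta}\langle p_k,g(z)\rangle+\epsilon/4,\tag{3.2}$$

and sets $x_{k+1}=x_k+\alpha_k(s_k-x_k)$, where $\alpha_k=\min(1,2/k)$. This is the iteration (5.4), (5.5) of [3]. The run is *exact* if (3.2) always holds without the term $\epsilon/4$. By Theorem 1 and Proposition 5 of [3],

$$f(x_k)\le\min_\Delta f+\frac\epsilon4+\frac{4K}k\le\frac{3\epsilon}4+\frac{4K}k,\qquad k\ge2.\tag{3.3}$$

In particular, $f(x_k)\le\epsilon$ for $k\ge k_*=16K/\epsilon$. For $k\le k_*$ we have $\epsilon\le16K/k$.

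Sums over steps start at $t=2$. With $W_k=(k-1)(k-2)/2$, induction gives

$$W_kx_k=\sum_{t<k}(t-1)s_t .\tag{3.4}$$

The letter $C$ denotes positive constants that depend only on $V$ and the system, and $a\lesssim b$ means $a\le Cb$. We take $\epsilon$ sufficiently small in terms of the same data. We write $\theta=2^{-\kappa}$ and, if $\kappa\ge1$, $\nu=1/(1-\theta)$.

**4. Auxiliary functions.** If some point of $\Delta$ satisfies all $m$ inequalities strictly, the first inequality in (3.3) gives $f(x_k)\le\epsilon$ for $k\ge CK$. In this section and the next we therefore assume that there is no such point.

Fix $x^*$ in the relative interior of $X$. Let $c$ be its support, and put

$$I=\{i:g_i(x^*)=0\}\ne\emptyset,\qquad F=\Delta\cap V(1,c).$$

Then $X\subset F$, and $g_I=(g_i)_{i\in I}$ vanishes on $X$. Let

$$L=g_I(V(1,c)),\qquad Q=\{q\in\Sigma:\langle q,g(z)\rangle=0\text{ for all }z\in V(1,c)\}.$$

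Taking $z=x^*$ shows that every $q\in Q$ is supported on $I$. If $z\in V(1,c)$ and $g_I(z)\le0$, then a positive multiple of $x^*+\tau z$ lies in $X$ for small $\tau>0$, so $g_I(z)=0$. By Stiemke's theorem of the alternative, $Q$ therefore contains a vector that is positive on $I$.

Let $H(q)=-\sum q_i\ln q_i$ and $D(q\|p)=\sum q_i\ln(q_i/p_i)$. For $q\in\Sigma$,

$$f(x)=\langle q,g(x)\rangle+\frac{H(q)}K+\frac{D(q\|p(x))}K.\tag{4.1}$$

Thus $f(x)$ is the maximum over $\Sigma$ of the sum of the first two terms. We restrict this maximum to $Q$:

$$\varphi(x)=\max_{q\in Q}\Big(\langle q,g(x)\rangle+\frac{H(q)}K\Big).$$

The function $\varphi$ is convex and Lipschitz uniformly in $\epsilon$. It satisfies $\varphi\le f$ and $0\le\varphi(0)\le\epsilon/2$. It is invariant under translations by $V(1,c)$, so it ignores the oscillation of the iterates along $F$.

Denote the maximizer by $q(x)$. Since $H$ is $1$-strongly concave for $\|\cdot\|_1$, we have the standard estimates

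$$\begin{gathered}\varphi(x+y)\le\varphi(x)+\langle q(x),g(y)\rangle+\tfrac K2\|g(y)\|_\infty^2,\\ \|q(x+y)-q(x)\|_1\le K\|g(y)\|_\infty .\end{gathered}\tag{4.2}$$

They also hold with $f,p$ in place of $\varphi,q$.

Let $d(x)$ be the distance from $x$ to $F$. Put $\delta(x)=d(x)$ if $\operatorname{rank}c\ge2$, and $\delta(x)=d(x)^2$ if $\operatorname{rank}c=1$. The next proposition adapts the facial reduction arguments of [11], [12], [13] to $\varphi$.

PROPOSITION 2. *We have $\varphi\ge0$ on $\Delta$. There are idempotents $e=c_0\ge c_1\ge\dots\ge c_{\kappa+1}=c$ such that the forms $\mu_j(x)=\langle e-c_j,x\rangle$ satisfy, for $x\in\Delta$ and $0\le j\le\kappa$,*

$$\mu_{j+1}(x)\lesssim\varphi(x)+\|x-P(c_j)x\|,\tag{4.3}$$

$$\mu_{j+1}(x)\lesssim\varphi(x)^{2^{-j}},\tag{4.4}$$

$$\delta(x)\lesssim\mu_{\kappa+1}(x)+\sqrt{\mu_\kappa(x)}.\tag{4.5}$$

*Proof.* Suppose that $c_j\ge c$ has been constructed. If $c_j=c$, put $c_{j+1}=c$.

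Otherwise, the polyhedral cone $\{z\in V(1,c_j):g_I(z)\le0\}$ contains no element of $\bar\Omega$ with support $c_j$. Indeed, adding a small multiple of such an element to $x^*$ and normalizing would give a point of $X$ outside $F$. Separation and Farkas' lemma give $q^j\in\Sigma$, supported on $I$, such that

$$w_j=P(c_j)\sum_iq^j_i\bar a_i\in\bar\Omega\setminus\{0\}.$$

Choose $q^j$ so that $w_j$ has maximal rank. Since $\langle w_j,x^*\rangle=0$, we have $w_j\in V(0,c)$ and $q^j\in Q$. Define $c_{j+1}\ge c$ by subtracting the support of $w_j$ from $c_j$. For $x\in\Delta$,

$$\langle c_j-c_{j+1},x\rangle\lesssim\langle w_j,x\rangle=\langle q^j,g(P(c_j)x)\rangle\le\varphi(x)+C\|x-P(c_j)x\|.$$

For $j=0$ this proves $\varphi\ge0$ when $c\ne e$. When $c=e$, we have $\varphi\equiv\varphi(0)\ge0$. Proposition 1 now gives (4.3). Since $\varphi$ is uniformly bounded on $\Delta$, (4.4) follows by induction.

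We count the steps with $c_{j+1}\ne c_j$. Call such a step *splitting* if

$$V(1,c_j)=V(1,c_{j+1})\oplus V(1,c_j-c_{j+1}).$$

A splitting step must end at $c$. Otherwise $(1-\tau)q^j+\tau q^{j+1}$, for small $\tau>0$, would give an element of $\bar\Omega$ of larger rank than $w_j$.

A nonsplitting step lowers the rank of $c_j$ in some simple component of $V$ without making it zero. There are at most $r-\ell$ such steps. Hence the total number of steps is at most $\min(r-\ell+1,\ r-\operatorname{rank}c)\le\kappa+1$, and $c_{\kappa+1}=c$.

Since $P(c)x+\langle e-c,x\rangle x^*\in F$, we have $d(x)\lesssim\|x-P(c)x\|$. Proposition 1 proves (4.5) if $\operatorname{rank}c=1$ or $c_\kappa=c$. In the remaining case there are $\kappa+1\le r-2$ steps. Then $\kappa=r-\ell$, and the last step is splitting. Consequently $P(c_\kappa)x-P(c)x=P(c_\kappa-c)x$ lies in $\bar\Omega$ and has trace at most $\mu_{\kappa+1}(x)$. Applying Proposition 1 to $c_\kappa$ gives (4.5). □

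We measure the quality of a multiplier $p\in\Sigma$ by the Lipschitz function

$$h(p)=-\min_{z\in\Delta}\langle p,g(z)\rangle\ge0 .$$

PROPOSITION 3. *Let $x\in\Delta$ and $p=p(x)$. Then:*

*i) $|\langle p,g(z)\rangle|\lesssim h(p)\|z\|$ for $z\in V(1,c)$;*

*ii) $\|q(x)-p\|_1\lesssim h(p)$, and $\|q(x)-p\|_1=2\sum_{i\notin I}p_i$ if $\operatorname{rank}c=1$;*

*iii) $f(x)-\varphi(x)\lesssim h(p)/K$ whenever $h(p)$ is below a fixed positive constant.*

*Proof.* The element $w=P(c)\sum p_i\bar a_i+h(p)c$ is nonnegative on $F$, so it belongs to $\bar\Omega$. Also $\langle w,x^*\rangle\le h(p)$. Since $x^*$ has support $c$, we obtain $\|w\|\le\operatorname{tr}w\lesssim h(p)$. This proves i). Taking $z=x^*$ in i) gives $\sum_{i\notin I}p_i\lesssim h(p)$.

The vector $q=q(x)$ is positive on $I$, because $Q$ contains such a vector and the entropy has infinite slope at zero. By the Lagrange conditions, $(\ln q_i-\ln p_i)_{i\in I}$ lies in $L+\mathbf R\mathbf 1$. Thus $q_I-p_I$ has the same pattern of signs and zeros as a vector of this subspace.

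Fix one representative $y=g_I(z)+\tau\mathbf 1$, with $z\in V(1,c)$, of each of the finitely many patterns. For the appropriate representative,

$$\|q_I-p_I\|_1\lesssim\langle q_I-p_I,y\rangle=-\langle p,g(z)\rangle+\sum_{i\notin I}p_i(g_i(z)+\tau)\lesssim h(p).$$

If $\operatorname{rank}c=1$, then $L=0$ and $q_I$ is proportional to $p_I$. This proves ii).

Hoffman's theorem [19] bounds the distance to the solution set of a solvable linear system by its violation times a constant depending only on the matrix. Apply it to the system

$$0\le y\le p,\qquad P(c)\sum_i y_i\bar a_i=0.$$

It has the solution $0$, and by i) the vector $p$ violates it by $O(h(p))$. Hence it has a solution with $\|y\|_1\ge1-Ch(p)$. For small $h(p)$, the vector $q=y/\|y\|_1$ lies in $Q$, and $D(q\|p)\le-\ln(1-Ch(p))$. Now (4.1) proves iii). □

The following estimate holds at each individual step, without averaging and without a logarithmic loss. It is proved in the Appendix.

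PROPOSITION 4. *Every run satisfies $h(p_k)\lesssim K/k$ for $k\le k_*$.*

**5. Upper bound on the number of iterations.**

THEOREM 1. *Let $3\le\dim V<\infty$. For every feasible system (3.1) there are $C,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, every run satisfies*

$$\max_ig_i(x_k)\le f(x_k)\le\epsilon\qquad\text{for all }k\ge C\,T_\kappa(\epsilon).$$

REMARK 1. The algorithm can stop as soon as $f(x_k)\le\epsilon$. It does not need to know $C$ or the face $F$.

The proof uses two lemmas. Let $z_t$ be the point of $F$ nearest to $s_t$, and put

$$d_t=d(s_t),\qquad\gamma_t=\langle p_t,g(z_t-s_t)\rangle+\frac\epsilon4\ge0,\qquad S_k=\sum_{t<k}\min(t,K)\,\delta(s_t).$$

LEMMA 1. *For $3\le k\le k_*$,*

$$W_k\varphi(x_k)+\sum_{t<k}(t-1)\gamma_t\le\tfrac34W_k\epsilon+CS_k+CK^2.\tag{5.1}$$

*The last term can be omitted if $\operatorname{rank}c\ge2$.*

*Proof.* For $t\ge3$, translation invariance and convexity give

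$$W_{t+1}\varphi(x_{t+1})\le W_t\,\varphi\Big(x_t+\frac{t-1}{W_t}(s_t-z_t)\Big)+(t-1)\varphi(0).$$

By (4.2) and $(t-1)^2\le4W_t$, it follows that

$$W_{t+1}\varphi(x_{t+1})+(t-1)\gamma_t\le W_t\varphi(x_t)+\tfrac34(t-1)\epsilon+CR_t,\tag{5.2}$$

where $R_t=t\|q(x_t)-p_t\|_1d_t+Kd_t^2$. Since $\varphi$ is Lipschitz and $|\gamma_t-\epsilon/4|\lesssim d_t$, inequality (5.2) also holds with $R_t=td_t$. This second form is valid for $t=2$ as well, because $x_3=s_2$.

Let $\operatorname{rank}c\ge2$. Use the second form for $t\le K$ and the first for $t>K$. Propositions 3 and 4 give $R_t\lesssim\min(t,K)d_t$, and summation proves the claim.

Let $\operatorname{rank}c=1$, so that $F=\{x^*\}$. By (3.3), (4.4) and Proposition 1, $\|x_t-x^*\|^2\lesssim(K/t)^\theta$. Thus for a large constant $A$ and $t\ge AK$, we have $g_i(x_t)\le g_i(x^*)/2<0$ for all $i\notin I$. Since $f\ge0$ on $\Delta$, Proposition 3 ii) gives $\|q(x_t)-p_t\|_1\lesssim\exp(-K/C)$. These steps contribute $O(S_k+1)$ to $\sum R_t$, as $k_*\lesssim K^2$. The steps $t<AK$ contribute $O(K^2)$ by the second form. □

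LEMMA 2. *Let $K\le k\le k_*$, $\eta=K/k$ and $J=1+\ln(1/\eta)$. Then $S_k\lesssim k^2B(\eta)$, where*

$$B(\eta)=\begin{cases}\eta^2+\eta\epsilon,&\kappa=0,\\ \eta^2J+\eta\sqrt{J\epsilon},&\kappa=1,\\ \eta^\nu+\eta\epsilon^\theta,&\kappa\ge2.\end{cases}$$

*Proof.* Put $\sigma_t=\sqrt{\mu_\kappa(s_t)}$. Apply (4.5) to each $s_t$, and (4.3) with $j=\kappa$ to $x_n$. By (3.4), the triangle inequality and Proposition 1, for $n\ge3$,

$$\sum_{t<n}(t-1)\delta(s_t)\lesssim W_n\varphi(x_n)+\sum_{t<n}(t-1)\sigma_t .\tag{5.3}$$

If $\kappa\ge1$, concavity of the square root and (4.4) then give

$$\sum_{t<n}(t-1)\big(\sigma_t+\delta(s_t)\big)\lesssim W_n\varphi(x_n)^\theta .\tag{5.4}$$

By Lemma 1, $W_n\varphi(x_n)\lesssim K^2+S_k+n^2\epsilon$ for $n\le k$. The resulting estimates for sums over $t<n$ extend to real $n$ by rounding up.

Let $A\ge1$. The steps $t<AK$ contribute at most $AK^2$ to $S_k$. Cover the other steps by the intervals $[n/2,n)$, where $n=k,k/2,k/4,\dots$ and $n\ge AK$. Multiplying (5.3) by $K/n$ and summing over these $n$, we obtain

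$$S_k\le AK^2+\frac CA(K^2+S_k)+CKk\epsilon+C\sum_{t<k}\min(t,K)\sigma_t,$$

with $C$ independent of $A$. A large fixed $A$ gives

$$S_k\lesssim K^2+Kk\epsilon+K\sum_{K\le t<k}\sigma_t .\tag{5.5}$$

If $\kappa=0$, all $\sigma_t$ vanish and we are done.

If $\kappa=1$, then $\sum_{t<k}(t-1)\sigma_t^2=W_k\mu_1(x_k)\lesssim k^2\varphi(x_k)$. The Cauchy–Schwarz inequality in (5.5) gives

$$S_k/k^2\lesssim\eta^2+\eta\epsilon+\eta\sqrt{J\varphi(x_k)}.\tag{5.6}$$

Substitute $\varphi(x_k)\lesssim\eta^2+S_k/k^2+\epsilon$ and solve for $S_k$.

If $\kappa\ge2$, put $E=K^2+S_k+k^2\epsilon$. By (5.4), $\sum_{n/2\le t<n}\sigma_t\lesssim n^{1-2\theta}E^\theta$. Since $\theta<1/2$, the sum of these bounds over $n=k,k/2,\dots$ is $O(k^{1-2\theta}E^\theta)$. Therefore

$$S_k/k^2\lesssim\eta^2+\eta\epsilon+\eta\big(\eta^{2\theta}+(S_k/k^2)^\theta+\epsilon^\theta\big).$$

The claim follows from Young's inequality and $\nu\le1+2\theta\le2$. □

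*Proof of Theorem 1.* The strictly feasible case was settled at the start of Section 4, and (3.3) covers $k\ge k_*$. Let $AT_\kappa(\epsilon)\le k\le k_*$, where $A$ is a large constant. Then $\eta$ is small. Propositions 3 iii) and 4 give $f(x_k)-\varphi(x_k)\lesssim\eta\epsilon$. By Lemmas 1 and 2,

$$f(x_k)\le\tfrac34\epsilon+CB(\eta).$$

The function $B$ is increasing on $(0,1]$. Substituting $\eta\le K/(AT_\kappa(\epsilon))$ gives $B(\eta)\lesssim\epsilon\sqrt{1+\ln A}/A$ in all three cases, with a constant independent of $A$. For large $A$ we obtain $f(x_k)\le\epsilon$. □

**6. Lower bound on the number of iterations.**

THEOREM 2. *Let $3\le\dim V<\infty$. There are a feasible system (3.1) with $m=2\max(\kappa,1)$ and constants $C,\epsilon_0>0$ with the following property. For every $\epsilon<\epsilon_0$, some exact run has no $\epsilon$-solution among the iterates $x_k$, $k\le T_\kappa(\epsilon)/C$. If $V$ is not simple, this holds for every run, exact or not.*

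All our systems have the form

$$\beta\big(\pm u(x)+G_i(x)\big)\le0,\qquad i=1,\dots,\max(\kappa,1),\tag{6.1}$$

where $u$ and $G_i$ are linear forms and $G_1\ge0$ on $\Delta$. We choose $\beta>0$ so that all the corresponding elements $\bar a_j$ have norm at most one. By continuity there are $b_j$ with $\|\bar a_j+b_je\|=1$, so (6.1) can be written in the form (3.1).

An $\epsilon$-solution satisfies $|u|\le\epsilon/\beta$ and $G_1\le\epsilon/\beta$. The multipliers factor:

$$\langle p_t,g(y)\rangle=\beta\big(\omega_tu(y)+\langle\pi_t,G(y)\rangle\big),\qquad\omega_t=\tanh(\beta Ku(x_t)).\tag{6.2}$$

Here $\pi_t$ is the probability vector with entries proportional to $\exp(\beta KG_i(x_t))$.

When $V$ is not simple, we write it as a sum of two nonzero ideals $V_+\oplus V_-$. We arrange that $u(s)\in[1,3]$ for primitive idempotents $s\in V_+$, and $u(s)=-12$ for those in $V_-$. Put $U_t=W_tu(x_t)$, so that

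$$U_2=0,\qquad U_{t+1}=U_t+(t-1)u(s_t).$$

Call a step $t\ge2$ *positive* if $s_t\in V_+$, and *negative* otherwise. Call it *active* if it is positive and $|U_t|\ge(t-1)/4$. A positive step increases $U_t$ by at least $t-1$. Hence, of two consecutive positive steps, at least one is active. Moreover,

$$|U_t|\ge\frac{t-1}4\quad\Longrightarrow\quad|\omega_t|\ge\tanh\frac{\beta K}{2t}.\tag{6.3}$$

LEMMA 3. *In this setting, if $|u(x_k)|\le1/4$, then $k\ge4$ and the weights $t-1$ of the active steps $t<k$ sum to at least $W_k/30$.*

*Proof.* The points $x_1,x_2,x_3$ are primitive idempotents, so $k\ge4$. If the positive steps have total weight $\lambda W_k$, then $3\lambda-12(1-\lambda)\ge-1/4$, that is, $\lambda\ge47/60$. No two positive steps that are not active are consecutive. Their total weight is therefore at most

$$(k-2)+(k-4)+\dots\le(k-1)^2/4\le3W_k/4 .\qquad□$$

*Proof of Theorem 2.* We consider four cases.

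**Case 1: $V$ is not simple and $\kappa=0$.** Then $V=\mathbf R^r$ with $r\ge3$. In coordinates $\xi_1,\dots,\xi_r$, put

$$u=2\xi_1+3\xi_2-12(\xi_3+\dots+\xi_r),\qquad G_1=\xi_2/2 .$$

The point with $\xi_1=6/7$ and $\xi_3=1/7$ is feasible. The values of (6.2) at the vertices are $\beta$ times $2\omega_t$, $3\omega_t+\frac12$ and $-12\omega_t$.

Let $k_0=\lfloor\beta K/2\rfloor$. If $t\le k_0$ and $|U_t|\ge(t-1)/4$, then $|\omega_t|>3/4$ by (6.3). For $\epsilon<\beta$, rule (3.2) forces a negative step if $U_t>0$, and forces the second vertex if $U_t<0$. Hence every active step $t\le k_0$ selects the second vertex. Induction also gives $|U_t|\le13t$ for $t\le k_0$, so $|u(x_{k_0})|\le1/4$.

Suppose that $x_k$ is an $\epsilon$-solution. Lemma 3, applied at $n=\min(k,k_0)$, gives

$$W_k\epsilon/\beta\ge W_kG_1(x_k)\ge W_n/60 .$$

For small $\epsilon$ this forces $k>k_0$ and $k\gtrsim\epsilon^{-3/2}$.

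**Case 2: $V$ is not simple and $\kappa\ge1$.**

*The system.* Let $V_+$ be a simple component of rank at least two, and let $V_-$ be the sum of the other components. Fix a Jordan frame, mark one of its members in each simple component, and let $c$ be the sum of the marked members. List the unmarked members as $e_1,\dots,e_\kappa$, with $e_\kappa\in V_+$.

Let $e_i'$ be the marked member in the component of $e_i$. Since this component is simple, we can choose

$$v_i\in V(\tfrac12,e_i)\cap V(\tfrac12,e_i'),\qquad v_i^2=e_i+e_i'$$

(see [1], Chapter IV). The $v_i$ are pairwise orthogonal, $\|v_i\|^2=2$, and their eigenvalues lie in $\{0,\pm1\}$. Writing $x_\pm$ for the components of $x$ in $V_\pm$, put

$$u(x)=2\operatorname{tr}x_+-12\operatorname{tr}x_-+\langle v_\kappa,x\rangle,$$

$$G_1(x)=\langle e_1,x\rangle,\qquad G_{i+1}(x)=\langle e_{i+1}-v_i,x\rangle\quad(1\le i<\kappa).$$

A feasible $x$ has $G(x)\le0$. If $\langle e_i,x\rangle=0$, then $x\in V(0,e_i)$ and $\langle v_i,x\rangle=0$. Induction therefore gives $x\in V(1,c)$. Conversely, $G$ vanishes on $V(1,c)$, and $u$ vanishes at some point of $\Delta$ with support $c$. Thus Sections 4 and 5 apply with this $c$. Since $\operatorname{rank}c=\ell\ge2$, we have $\delta=d$.

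Suppose that $x_k$ is an $\epsilon$-solution, so that $\varphi(x_k)\le3\epsilon/2$. We may assume $k\le k_*$. Put $\eta=K/k$.

*The gain of a step.* Let $\bar u_t=2$ for a positive step and $\bar u_t=-12$ for a negative step. Define

$$\Gamma_t=\beta\omega_t\bar u_t-\langle p_t,g(s_t)\rangle+\epsilon/4 .$$

This measures the advantage of $s_t$ over a marked idempotent of the same ideal. For every $y\in\bar\Omega$ in that ideal, (3.2) and (6.2) give

$$\Gamma_t\operatorname{tr}y\ge-\beta\big(\omega_t\langle v_\kappa,y\rangle+\langle\pi_t,G(y)\rangle\big).\tag{6.4}$$

In particular, $\Gamma_t\ge0$.

Propositions 3 i) and 4 give $|\omega_t|\lesssim\min(1,K/t)$. Also $\Gamma_t-\gamma_t=\beta\omega_t(\bar u_t-u(z_t))$, and $|\bar u_t-u(z_t)|\lesssim d_t$ because $\langle v_\kappa,z_t\rangle=0$. Hence Lemma 1 yields

$$\sum_{t<k}(t-1)\Gamma_t\lesssim k^2\epsilon+S_k .\tag{6.5}$$

To bound the gains from below, take $w=\sum\tau_iv_i$ with $|\tau_i|\le1$, and put

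$$y=P(e+w)c=c+w+w^2\circ(e-c)\in\bar\Omega .$$

The three summands lie in $V(1,c)$, $V(\frac12,c)$ and $V(0,c)$, respectively. Therefore

$$\langle v_i,y\rangle=2\tau_i,\qquad\langle e_i,y\rangle=\langle e_i\circ w,w\rangle=\tau_i^2,\qquad\operatorname{tr}y\le r .$$

Let $t$ be a positive step. Choose $\tau_\kappa=-\omega_t$ and all other $\tau_i=0$. Applying (6.4) to $y_+$ gives

$$r\Gamma_t\ge\beta\omega_t^2 .\tag{6.6}$$

Let in addition $t'$ be a negative step. Now choose

$$\tau_\kappa=-\operatorname{sign}(\omega_t)|\omega_t|^{\nu-1},\qquad\tau_i=\tau_{i+1}^2\quad(i<\kappa).$$

Then $G_1(y)=|\tau_\kappa|^{1/\theta}=|\omega_t|^\nu$ and $G_{i+1}(y)=-\tau_i\le0$. Apply (6.4) to $y_+$ at step $t$ and to $y_-$ at step $t'$. Adding the two inequalities gives

$$r(\Gamma_t+\Gamma_{t'})\ge\beta|\omega_t|^\nu-C\|\pi_t-\pi_{t'}\|_1 .\tag{6.7}$$

*A preliminary bound.* By (5.4), $S_k\lesssim k^2\epsilon^\theta$. Lemma 3, (6.3), (6.5) and (6.6) then give $\min(1,\eta)^2\lesssim\epsilon^\theta$. Thus $\eta\lesssim\epsilon^{\theta/2}$. In particular, $J=1+\ln(1/\eta)\gtrsim\ln(1/\epsilon)$.

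*Summing the gains.* For a large constant $A$ and $AK\le t\le k$, the estimate $|\omega_t|\lesssim K/t$ gives $|\omega_t|\le1/2$. By the definition of $\omega_t$, it then gives $|U_t|\le Ct$.

Divide the steps $AK\le t<k$ into consecutive blocks of a fixed even length $n_0$, discarding the last incomplete block. Over a block starting at $t_0\ge n_0$, the value of $U$ changes by at most $3Ct_0$ in absolute value. If all steps of the block were positive, the change would be at least $n_0(t_0-1)$. If no two consecutive steps were positive, grouping the steps in pairs would show that it is at most $-n_0(t_0-1)/2$. For large $n_0$, every block therefore contains a negative step and an active step.

By (6.3) and (6.7), we have on each block

$$\sum t(K/t)^\nu\lesssim\sum t\,\Gamma_t+\sum t\|\pi_{t+1}-\pi_t\|_1 .$$

Since $G$ vanishes on $F$,

$$\|\pi_{t+1}-\pi_t\|_1\le\beta K\alpha_t\|G(s_t)-G(x_t)\|_\infty\lesssim\frac Kt\Big(d_t+\frac1{t^2}\sum_{j<t}jd_j\Big).$$

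Changing the order of summation gives $\sum_{K\le t<k}t\|\pi_{t+1}-\pi_t\|_1\lesssim S_k$. Together with (6.5), this proves

$$\sum_{AK\le t<k-n_0}t(K/t)^\nu\lesssim k^2\epsilon+S_k .\tag{6.8}$$

*Conclusion for $\kappa=1$.* Here $\nu=2$, and the left side of (6.8) is at least $K^2J/C$. By (5.6),

$$\eta^2J\lesssim\epsilon+\eta^2+\eta\sqrt{J\epsilon}.$$

Since $J\to\infty$, we get $\eta^2J\lesssim\epsilon$. Hence $k\gtrsim K\sqrt{J/\epsilon}\gtrsim T_1(\epsilon)$.

*Conclusion for $\kappa\ge2$.* Here $\nu<2$, and the left side of (6.8) is at least $k^2\eta^\nu/C$. Fix $M\ge2$ and put $n=\lceil k/M\rceil$. For small $\epsilon$ we have $n\ge K$. Estimate $S_n$ by Lemma 2, and the remaining terms of $S_k$ by (5.4):

$$S_k\le S_n+\frac{K}{n-1}\sum_{t<k}(t-1)d_t\lesssim k^2\big(M^{\nu-2}\eta^\nu+M\eta\epsilon^\theta\big).$$

The implied constant does not depend on $M$. For large $M$ the first term is absorbed by the left side of (6.8), which leaves

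$$\eta^\nu\lesssim\epsilon+\eta\epsilon^\theta .$$

Whichever term on the right is larger, $\eta\lesssim\epsilon^{1-\theta}$. Hence $k\gtrsim\epsilon^{-2+\theta}$.

**Case 3: $V$ is simple and $r\ge3$.** For a primitive idempotent $e_0$, consider $V'=V(1,e_0)\oplus V(0,e_0)$. This subalgebra has identity $e$, rank $r$ and two simple components ([1], Chapter IV). It therefore has the same $\kappa=r-2$.

Take the system of Case 2 for $V'$, and regard it as a system in $V$. All gradients lie in $V'$, and a spectral decomposition in $V'$ is also one in $V$. Every exact run in $V'$ is thus an exact run in $V$, and Case 2 applies.

**Case 4: $V$ is simple and $r=2$.** Here $\Delta$ is a ball of dimension at least two, and its boundary consists of the primitive idempotents. We use a smoothed form of Nesterov's example [17] for the nonsmooth Frank–Wolfe method.

Choose linear forms $u,v$ such that $(u,v)$ maps $\Delta$ onto the unit disc. Put $G_1(x)=\operatorname{tr}x+v(x)$. The point with $(u,v)=(0,-1)$ is feasible. Consider an exact run with $u(x_1)=1$. By (6.2),

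$$(u(s_t),v(s_t))=-(\omega_t,1)/\sqrt{1+\omega_t^2}.$$

For $t\ge2$ put

$$\psi(y)=\frac{\sqrt2\tanh y}{\sqrt{1+\tanh^2y}},\qquad\psi_t(Y)=\psi\Big(\frac{\beta KY}{\sqrt2(t-1)}\Big),\qquad Y_t=(-1)^{t-1}\sqrt2\,(t-1)u(x_t).$$

Then $Y_2=\psi(\beta K)$, and

$$Y_{t+1}=\Phi_t(Y_t),\qquad\Phi_t(Y)=2\psi_t(Y)-\frac{t-2}{t-1}Y .$$

In particular, $(Y_2,Y_3,Y_4)\to(1,2,1)$ as $\epsilon\to0$.

The function $\psi$ is increasing, and $\psi(y)\to1$, $y\psi'(y)\to0$ as $y\to\infty$. Hence there is $k_0=\lfloor K/C\rfloor$ such that $0.99\le\psi_t\le1$ and $0\le\psi_t'\le1/4$ on $[\frac12,\infty)$ for $2\le t\le k_0$.

For $4\le t\le k_0$, the map $\Phi_t$ is $1$-Lipschitz on this half-line, and $\Phi_t(Y)-Y$ decreases strictly in both $Y$ and $t$. So $\Phi_t$ has a unique fixed point $Y_t^*$ there. It lies in $[0.99,1.2]$ and decreases with $t$. For small $\epsilon$, induction gives

$$|Y_t-Y_t^*|\le|Y_4-Y_4^*|+Y_4^*-Y_t^*\le0.42,\qquad Y_t\ge\tfrac12 .$$

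Consequently $|\omega_t|\ge1/2$ and $G_1(s_t)\ge1-2/\sqrt5>0.1$ for all $t\le k_0$. Also $G_1(x_1)=1$. Thus $G_1(x_k)\ge0.1$ for $k\le k_0$, and $G_1(x_k)\ge0.1\,W_{k_0}/W_k$ for $k>k_0$. An $\epsilon$-solution requires $k\gtrsim\epsilon^{-3/2}$. □

**7. Systems depending on the accuracy.** The constants in Theorem 1 cannot be made independent of the system. This is shown by an example of zigzagging near a face, a phenomenon that goes back to [18]. The example also withstands any tuning of the parameters.

PROPOSITION 5. *Let $m\ge8$ and $0<\epsilon\le1/64$. There is a feasible system (3.1) in $\mathbf R^4$, depending on $\epsilon$ and containing repeated inequalities, on which every exact run needs at least $2^{-17}\epsilon^{-2}\ln m$ steps to reach an $\epsilon$-solution. This remains true if $K>0$ and $\alpha_k\in[0,1]$ are chosen arbitrarily at each step.*

*Proof.* Put $u=\xi_1-\xi_2+3\xi_3-3\xi_4$, $v=\xi_3+\xi_4$, and

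$$g_{1,2}=\pm u/8+8\epsilon v,\qquad g_3=\dots=g_m=-8\epsilon v .$$

These forms have norm at most one, so they can be normalized as in Section 6. The point $(\frac12,\frac12,0,0)$ is feasible.

At an iterate $x$, write $p=p(x)$ and $y=Ku(x)/8$. A vertex with $v=0$ can be selected only if

$$|p_1-p_2|\le32\epsilon\Big(p_1+p_2-\sum_{i\ge3}p_i\Big).$$

This implies $|\tanh y|\le32\epsilon\le1/2$, so $|y|\le64\epsilon$. It also implies

$$m-2\le2\cosh(y)\exp(16\epsilon K)\le3\exp(16\epsilon K),$$

so $K\ge\ln m/(48\epsilon)$. Hence $|u(x)|\le\zeta$, where $\zeta=3\cdot2^{13}\epsilon^2/\ln m$. If instead a vertex $s$ with $v(s)=1$ is selected, then $u(s)u(x)\le0$.

Let $\Psi=4v+|u|$. In either case, one of the two forms $4v\pm u$ equals $1$ at the selected vertex and is at least $\Psi(x)-2\zeta$ at $x$. Since $\Psi(x_1)\ge1$, induction gives $\Psi(x_k)\ge1-2\zeta(k-1)$.

An $\epsilon$-solution has $v\le1/8$ and $|u|\le1/8$, so $\Psi\le5/8$. Therefore $k-1\ge3/(16\zeta)=2^{-17}\epsilon^{-2}\ln m$. □

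**8. Appendix.** We prove Proposition 4. Comparing the last iterate with earlier ones is a standard device (see [15]), which usually loses a logarithm. For the Euclidean subgradient method in fixed dimension, this loss is removed in [16]. Here we use the fact that relative entropy is a sum over coordinates.

*Proof of Proposition 4.* Since $h$ is bounded, we may assume $K\le k\le k_*$. Put $\eta=K/k$ and $h_t=h(p_t)$. By (3.2) and (4.1),

$$\langle p_t,g(s_t)\rangle\le-h_t+\epsilon/4,\qquad\langle p_t,g(x_t)\rangle\ge f(x_t)-\epsilon/2 .$$

Since $\epsilon\le16\eta$, (4.2) for $f$ gives, for $k/2\le t\le k$,

$$f(x_{t+1})-f(x_t)\le\alpha_t\big(\rho-h_t-f(x_t)\big),\qquad|h_{t+1}-h_t|\le\rho,\tag{8.1}$$

where $\rho=C\eta$.

Sum the first inequality over these $t$. We have $f\ge0$ on $\Delta$, $\sum\alpha_t\ge1$, and $f(x_{\lceil k/2\rceil})\lesssim\eta$ by (3.3). Hence $h_j\lesssim\eta$ for some $j\in[k/2,k]$.

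For $q\in\Sigma$ we have $\langle q,g(x_t)\rangle\le f(x_t)$ and $-\langle q,g(s_t)\rangle\le h(q)$. Thus (4.1) and (8.1) give

$$D(q\|p_{t+1})-D(q\|p_t)\le K\alpha_t\big(\rho+h(q)-h_t\big).\tag{8.2}$$

Put $N=2^{2^m}$, and suppose that $h_k>h_j+2N\rho$. For $0\le i\le N$, let $t_i$ be the last $t\in[j,k]$ with $h_t\le h_j+2i\rho$. By the second inequality in (8.1),

$$h_t>h_j+(2i-1)\rho\qquad\text{for }t_i\le t\le k .$$

In particular, $t_0<t_1<\dots<t_N$. If $i<i'$ and $t_{i'}\le t\le k$, then $h_t>h_{t_i}+\rho$. Hence (8.2) shows that

$$D(p_{t_i}\|p_{t_{i''}})<D(p_{t_i}\|p_{t_{i'}})\qquad\text{whenever }i<i'<i''.\tag{8.3}$$

By the Erdős–Szekeres theorem [20], every sequence of $n^2+1$ real numbers has a monotone subsequence of length $n+1$. Apply it once for each of the $m$ coordinates. We obtain $i<i'<i''$ such that every coordinate is monotone along $p_{t_i},p_{t_{i'}},p_{t_{i''}}$. But

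$$D(q\|p)=\sum_a\Big(q_a\ln\frac{q_a}{p_a}-q_a+p_a\Big),$$

and each summand is nondecreasing as $p_a$ moves away from $q_a$. This contradicts (8.3). Therefore $h_k\le h_j+2N\rho\lesssim\eta$. □

**9. Concluding remarks.** On a fixed feasible system in finite dimension, Hazan's algorithm never needs order $\epsilon^{-2}$ iterations. For cones of dimension at least three, its worst-case order is given by (1.1). The exponent approaches $2$ as $\kappa$ grows, so no smaller exponent is valid for all symmetric cones, or even for all products of second-order cones.

These statements are asymptotic. Our constants involve the conditioning of the system and a factor that is doubly exponential in $m$, and we have not tried to optimize them. For simple algebras, we have not shown that the lower bound holds for every starting point and every resolution of ties.
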